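\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newcommand{\bz}{\bm z}
\newcommand{\by}{\bm y}
\newcommand{\bv}{\bm v}
\newcommand{\bu}{\bm u}
\newcommand{\bh}{\bm h}
\newcommand{\bg}{\bm g}
\newcommand{\bq}{\bm q}
\newcommand{\bk}{\bm k}
\newcommand{\bx}{\bm x}
\newcommand{\bo}{\bm o}
\newcommand{\be}{\bm e}
\newcommand{\bb}{\bm b}
\newcommand{\bn}{\bm n}
\newcommand{\bF}{\bm F}
\newcommand{\bxi}{\bm\xi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Everyone on the same line: softmax attention from oscillators in a common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent oscillator models of attention replace softmax by another rule, and must be handed a computed coupling for every pair of tokens. We prove that neither is necessary. All tokens feed one line, and a common Gaussian noise shakes the frequency of each according to its key. A Lohe oscillator that taps the line, shaken according to its query, locks to the output of softmax attention, exactly in the limit of fast noise and a long read. The exponential is a Debye--Waller factor, the normalization is the unit norm, and rotary position is a propagation phase. For bounded values, and queries and keys of squared length at most $\beta$, a suitable coupling gives a mean error $O(e^{2\beta}/\sqrt M)$ after $M$ correlation times, whatever the contents, the width, the context length and the initial state. A fixed schedule of bursts removes the exponential cost: from a prepared state, all $N$ receivers reach accuracy $\delta$ in a time of order $N\beta/\delta$, up to logarithms. On an explicit family of contexts, no device that broadcasts over the same noisy line is faster than the noise-driven oscillator by more than a constant factor.
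\end{abstract}

\maketitle

Two clocks on a shaking table stay in step if they feel the shaking alike, and lose each other if they do not. A shared environment thus compares all the objects in it, pair by pair, with no wire between any two. Language models spend much of their effort on such a comparison. Each token has a query $\bq_j$, a key $\bk_j$ and a value $\bv_j$, and token $i$ receives~\cite{vaswani}
\begin{equation}
\bo_i=\frac{\sum_{j\le i}e^{\bq_i\cdot\bk_j}\,\bv_j}{\sum_{j\le i}e^{\bq_i\cdot\bk_j}},
\label{eq:softmax}
\end{equation}
where the usual factor $1/\sqrt d$ is absorbed in the queries and keys. A context of $N$ tokens calls for about $N^2/2$ overlaps and as many exponentials. Does any simple physical system arrive at Eq.~\eqref{eq:softmax} without being given them?

The known answers supply part of the formula by hand. The modern Hopfield network has the exponential in its energy~\cite{ramsauer}. Analog circuits apply softmax, or a substitute, to scores that are already formed~\cite{elfadel,mickeler}. Synchronization~\cite{kuramoto,lohe} has been proposed as a more spontaneous mechanism~\cite{hays,nunley,pg,survey,radio}. Pasqualetti and Guo~\cite{pg} obtain a normalized layer from relaxation on a sphere. They give up the exponential, for which they see no physical counterpart, and compute the couplings digitally. In the radio head of Arola-Fern\'andez, Khadraoui and Arenas~\cite{radio}, tokens are stations, position is a frequency, and the weights are the amplitudes of a locked receiver. That layer is not softmax either, and its closed form needs nearly orthogonal contents. Content enters through an antenna gain $G_{ij}$ prescribed for every pair. In both models the quadratic part of attention is over before the oscillators start.

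Here we keep the receiver of Ref.~\cite{radio} and remove its antenna. All stations are heard alike, and keys and queries only say how the frequencies respond to a common noise. For bounded inputs, with any correlations and at any width, we prove that the receiver locks to Eq.~\eqref{eq:softmax} itself as the noise becomes fast. The cost does not grow with the context, although in the worst case it is exponential in the size of the scores. We then show that the same receiver, driven by scheduled bursts, handles scores of any size at polynomial cost. Finally, we bound from below the cost of every device that broadcasts its context.

\emph{Model.}---Let $\bq_j,\bk_j\in\mathbb R^d$ and $\bv_j\in\mathbb R^p$ satisfy
\begin{equation}
|\bq_j|^2\le\beta,\qquad |\bk_j|^2\le\beta,\qquad |\bv_j|\le\tfrac12 .
\label{eq:bounds}
\end{equation}
The last bound fixes the unit of the values. One extra coordinate, zero in the queries, brings every key to $|\bk_j|^2=\beta$ without changing a score, and we assume that this has been done. Oscillators live in $\mathbb C^{1+p}$, with the real product $\langle\bm a,\bm a'\rangle={\rm Re}\,\bm a^\dagger\bm a'$. Mode $0$, along $\be_0$, is a reference.

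The environment has $d$ fluctuating coordinates $\bb(\tau)$, which we call pilots. They are independent Gaussian processes with unit variance and correlation time $1/\Omega$, either of Ornstein--Uhlenbeck type or redrawn at ticks of length $1/\Omega$. Station $j$ has the polarization $\bu_j=(1,\bv_j)$ and the instantaneous frequency $\bk_j\cdot\dot\bb$. The stations feed a one-way line, whose mean field at position $i$ is
\begin{equation}
\bh_i=\frac1i\sum_{j\le i}e^{\ii\bk_j\cdot\bb(\tau)}\bu_j+\bm\eta_i(\tau).
\label{eq:line}
\end{equation}
The line noise $\bm\eta_i$ is a centred Gaussian process of the same type, independent of the pilots, with power $\sigma^2\ge0$. The receiver is a unit vector that obeys Lohe's equation~\cite{lohe},
\begin{equation}
\dot\bz_i=\ii\big(\bq_i\cdot\dot\bb-\alpha\big)\bz_i+K\big(\bh_i-\langle\bh_i,\bz_i\rangle\bz_i\big),
\label{eq:lohe}
\end{equation}
with the dial at $\alpha=0$ for now. No parameter of this system belongs to a pair of tokens.

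The output is the polarization of the receiver. Over a read of length $T$ we measure its coherence matrix $\rho=T^{-1}\int_0^T\bz_i\bz_i^\dagger\,d\tau$ and return
\begin{equation}
\hat\bo_i={\rm Re}\,(\rho_{10},\dots,\rho_{p0})/\rho_{00},
\label{eq:read}
\end{equation}
projected on the ball of radius $1/2$. Stations are not demodulated one by one. The denominator only undoes the curvature of the sphere, and at the locked state it lies between $4/5$ and $1$ for every context. Table~\ref{tab:dict} lists the correspondences that we now derive.

\begin{table}[t]
\caption{Where each part of a softmax head comes from.}
\label{tab:dict}
\centering
\footnotesize
\begin{tabular}{ll}
\hline\hline
oscillators & attention\\
\hline
frequency response of a station & key\\
frequency response of a receiver & query\\
polarization of a station & value\\
coherence that survives the noise & exponential\\
unit norm of the receiver & normalization\\
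variance of the pilots & inverse temperature\\
one-way line & causal mask\\
propagation phase of the pilots & rotary position\\
loss along the line & linear bias\\
locked polarization & output\\
\hline\hline
\end{tabular}
\end{table}

\emph{Solution.}---In the frame that follows the phase $\bq_i\cdot\bb$, station $j$ has the phase $(\bk_j-\bq_i)\cdot\bb$. This is a Gaussian variable, so the steady part of the pull of the station is reduced by the Debye--Waller factor
\begin{equation}
G_{ij}=\E\,e^{\ii(\bk_j-\bq_i)\cdot\bb}=e^{-(\beta+|\bq_i|^2)/2}\,e^{\bq_i\cdot\bk_j}.
\label{eq:dw}
\end{equation}
The same identity underlies random Fourier features~\cite{rahimi} and their digital use in attention~\cite{performer,peng}. The steady field is
\begin{equation}
\bar\bg_i=\frac1i\sum_{j\le i}G_{ij}\bu_j=\Big(\frac1i\sum_{j\le i}G_{ij}\Big)\,(1,\bo_i).
\label{eq:mean}
\end{equation}
A unit vector that aligns with it discards the prefactor, which contains the partition function, and keeps $\bo_i$.

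The steady field may, however, be a tiny part of what is on the line. Its power is $S_i=|\bar\bg_i|^2$, while the total power is
\begin{equation}
P_i=\E|\bh_i|^2=\frac1{i^2}\sum_{j,l\le i}e^{-|\bk_j-\bk_l|^2/2}\,\bu_j\cdot\bu_l+\sigma^2 .
\label{eq:power}
\end{equation}
The rest is crosstalk, and it drives a nonlinear receiver. These two powers are enough to control its effect.

\textbf{Theorem 1.} \emph{For all inputs that obey Eq.~\eqref{eq:bounds}, all $K,\Omega,T>0$ and every initial state,}
\begin{equation}
\E|\hat\bo_i-\bo_i|\le\frac7{\sqrt{S_i}}\Bigg(\frac2{KT}+\frac{KP_i}\Omega+\sqrt{\frac{2P_i}{\Omega T}}\Bigg).
\label{eq:main}
\end{equation}
\emph{If $P_i\le P$ and $K=\sqrt{2\Omega/(PT)}$, then after $M=\Omega T$ correlation times}
\begin{equation}
\E|\hat\bo_i-\bo_i|\le30\sqrt{\frac{P}{S_iM}} .
\label{eq:rate}
\end{equation}
\emph{For $\sigma\le1$ one may take $P=9/4$ for all receivers at once, and the mean error is then at most $45\,e^{2\beta}/\sqrt M$.}

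The three terms are the transient, the jitter that the crosstalk causes, and the error of a finite average [Supplemental Material (SM), Sec.~\ref{sec:noise}]. At any fixed coupling they vanish as $\Omega\to\infty$ and $T\to\infty$. The last bound contains neither $N$, nor $d$, nor $p$, and repeated or correlated tokens are allowed. Equation~\eqref{eq:rate} can be far smaller than this worst case. If $\sigma=0$, distinct tokens have $e^{-|\bk_j-\bk_l|^2/2}\le1/i$, and one key lies within unit distance of the query, then $P_i/S_i\le7i$ at any $\beta$.

\emph{Why an exponential.}---Gaussian noise may look like one more design choice. Within this model a symmetry forces it, and in wide heads it is hardly needed.

\textbf{Proposition.} \emph{Let $\sigma=0$, let $\bb$ be any stationary ergodic process, and put $G(\bx)=\E e^{\ii\bx\cdot\bb}$. As $T\to\infty$ and then $K\to0$, $\rho$ tends to the projector on $\sum_{j\le i}G(\bk_j-\bq_i)\bu_j$, provided that this vector is not zero. Suppose further that the pilots are independent.}

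\emph{(a) If $d\ge2$ and, for all inputs and all $\beta$, the limit is unchanged when queries and keys are rotated together, then the layer is softmax with scores $\vartheta\,\bq_i\cdot\bk_j$ for some $\vartheta\ge0$.}

\emph{(b) If the pilots are symmetric, with unit variance and fourth moments at most $m_4$, then for $\max_\nu|x_\nu|\le1$}
\begin{equation}
\Big|\ln G(\bx)+\tfrac12|\bx|^2\Big|\le\frac{m_4}4\sum_\nu x_\nu^4 .
\label{eq:univ}
\end{equation}

Part (a) is Maxwell's argument for the distribution of velocities. By part (b), queries and keys with coordinates of order $\sqrt{\beta/d}$ produce scores that are wrong by only $O(\beta^2/d)$. A bank of sinusoids with rationally independent frequencies can therefore replace the noise [SM, Sec.~\ref{sec:other}].

\emph{Position and depth.}---Let the pilots travel along the line. Grouped in pairs, as the two quadratures of a wave, they reach position $j$ with each pair turned by an angle proportional to $j$. Token $j$ then feels $O_j^\top\bb$, with $O_j$ a rotation. This is the same as using $O_j\bq_j$ and $O_j\bk_j$, which is the rotary code~\cite{rope}. A uniform loss along the line subtracts from each score a multiple of $i-j$, which is the linear bias~\cite{press}. Theorem 1 covers both. It also passes through a transformer of fixed depth whose tokenwise maps are Lipschitz and respect Eq.~\eqref{eq:bounds}. With every head replaced by oscillators, the mean error at each position is $O(M^{-1/2})$, uniformly in $N$ [SM, Sec.~\ref{sec:depth}].

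\emph{Sharp attention.}---When $\beta$ is large and no key is near the query, the whole steady field is exponentially weak, yet softmax must still find the best of the poor matches. For this we use the dial.

The stations now take turns. In the slot of station $j$ the pilots carry its key, $\dot\bb=\pm\bk_j$, and all dials are set to $\alpha=\pm\lambda$, so that receiver $i$ is detuned by $\pm(\bq_i\cdot\bk_j-\lambda)$. The station emits two bursts of the form $\sech(\pi\tau/2)\,\bu_j$, one for each sign. For such bursts Eq.~\eqref{eq:lohe} is a hyperbolic version of the Rosen--Zener problem~\cite{rz}, and it can be solved exactly. The pair moves the receiver as a constant pull would in unit time. That pull points along $\bu_j$, up to a phase of order $K^2$, and has the strength
\begin{equation}
\gamma_{ij}=4\arsinh\frac{\sinh(K|\bu_j|)}{\cosh(\lambda-\bq_i\cdot\bk_j)} .
\label{eq:rz}
\end{equation}
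Once the dial is well above all the scores, the pulls are nearly proportional to $e^{\bq_i\cdot\bk_j}\bu_j$.

The largest score need not be known. We repeat the round of $N$ slots while $\lambda$ rises slowly. Each receiver is first thrown about by its strongest stations. The dial then passes them, the pulls settle into the softmax ratios, and they fade together. The receiver stops in the last direction that it heard.

\textbf{Theorem 2.} \emph{Let $\beta\ge1$, $0<\delta\le1/4$ and $\ell=\ln(N\beta/\delta)$. There are a coupling and a schedule, depending only on $N$, $\beta$ and $\delta$, of duration}
\begin{equation}
T\le C\,N(\beta+\ell)\,\ell^2/\delta,
\label{eq:time}
\end{equation}
\emph{such that, for all inputs that obey Eq.~\eqref{eq:bounds}, receivers started at $\be_0$ end with $|\hat\bo_i-\bo_i|\le\delta$ for every $i\le N$. Here Eq.~\eqref{eq:read} is applied to the final state. Fields and coupling are at most $C$, and frequencies at most $C(\beta+\ell)$. The result survives any disturbance of $\dot\bz_i$, tangent to the sphere, of size at most $c_0\delta/T$. The constants $C$ and $c_0>0$ are absolute.}

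A linear number of oscillators thus computes the whole layer, at any temperature, in a time nearly linear in $N$. Polynomial precision is enough, although the weights can differ by a factor $e^{2\beta}$ [SM, Sec.~\ref{sec:bursts}].

\emph{The price of a read.}---Could a better transmitter and receiver do much more? Call a broadcast device any scheme in which a signal is formed from the keys and values, without the queries, and the output is computed from the received signal and the query. Both ends may share randomness and have unlimited computing power. Both of our schemes are of this kind, the pilots being shared randomness in the first and part of the signal in the second.

\textbf{Theorem 3.} \emph{For every even $N$ and $0<\delta\le1/24$ there is a family of contexts of length $N$ and of queries, with $p=1$, $\beta=1+2\ln(3N/2)$ and $d=O(\ln N+\delta^{-2})$, that has the following properties.}

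\emph{(a) Every broadcast device with mean error at most $\delta$ on each member delivers at least $c_1N/\delta^2$ bits, where $c_1>0$ is absolute.}

\emph{(b) Let the line have two modes, independent isotropic Gaussian noise of power $\sigma^2=4/N$ at every tick, and mean signal power at most $\sigma^2$. Every such device needs $c_1N/(2\delta^2)$ ticks, and the oscillators of Theorem 1 need only $O(N/\delta^2)$.}

On this family an oscillator that merely follows Eq.~\eqref{eq:lohe} is within a constant factor of the Shannon limit [SM, Sec.~\ref{sec:lower}]. The theorem also explains why there are two regimes. A cost that is independent of $N$ and $d$ must grow at least as $e^{\beta/2}$. And once $\beta$ may be of order $\ln N$, the factor $N$ in Eq.~\eqref{eq:time} is optimal up to logarithms, for any line whose bit rate is polylogarithmic in $N$.

\emph{Discussion.}---That a common medium can imitate a network is an idea of Hoppensteadt and Izhikevich~\cite{hi}, whose drive contains one Fourier coefficient for every link. Fast modulation is also known to rescale couplings~\cite{dk}. In Theorem 1 the drive knows nothing about the links. They arise from the way single tokens respond to it, and the network that appears is the one that transformers use. Trained softmax heads can therefore be mapped onto the model without retraining.

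These are theorems about ideal oscillators, and we have neither built nor simulated a device. Queries, keys and values are taken as given. The worst-case cost at unbounded length is located only between $e^{\beta/2}$ and $e^{4\beta}$. The bursts of Theorem 2 need a clock, and the work summed over all receivers remains quadratic, as the hardness of sharp attention leads one to expect~\cite{alman}. We have not treated the silent phase of Ref.~\cite{radio}. Whether a stationary environment, with no schedule, can reach polynomial cost at every temperature is open.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material}
\end{center}

\noindent Section~\ref{sec:noise} proves Theorem 1, its extensions and the Proposition. Section~\ref{sec:bursts} proves Theorem 2, and Sec.~\ref{sec:lower} proves Theorem 3. We follow one receiver and drop its index where possible. For a unit vector $\by$ we write $\Pi_{\by}\bm a=\bm a-\langle\bm a,\by\rangle\by$ for the real orthogonal projection on the tangent space. Matrix norms are operator norms, so that $\|\Pi_{\by}-\Pi_{\by'}\|\le|\by-\by'|$.

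\section{The receiver in a common noise}\label{sec:noise}

\subsection{Model}

Put $\bz=e^{\ii\bq\cdot\bb}\by$. With $\alpha=0$, Eq.~\eqref{eq:lohe} becomes
\begin{equation}
\dot\by=K\Pi_{\by}\bg,\qquad \bg=e^{-\ii\bq\cdot\bb}\bh .
\label{S:frame}
\end{equation}
This ordinary differential equation contains no derivative of $\bb$, and it defines the dynamics. For Ornstein--Uhlenbeck pilots it is the Stratonovich reading of Eq.~\eqref{eq:lohe}. For redrawn pilots it gives every oscillator a phase kick at each tick. The coherence matrix is the same in both frames, since $\bz\bz^\dagger=\by\by^\dagger$.

By Eqs.~\eqref{eq:dw}--\eqref{eq:power}, $\E\bg=\bar\bg$ and $\E|\bg|^2=P_i$. We write
\begin{equation}
\bg=\sqrt{S_i}\,\bn+\bxi,\qquad \bn=\frac{(1,\bo)}{\sqrt{1+|\bo|^2}},\qquad \E\bxi=0,\qquad \E|\bxi|^2\le P_i .
\end{equation}
Let $\mathcal F_\tau$ be the history of $(\bb,\bm\eta)$, with the usual augmentation. The only further property of the noise that we need is
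\begin{equation}
\big\|\E[\bxi_s\mid\mathcal F_\tau]\big\|_{L^2}\le\varrho(s-\tau)\sqrt{P_i}\quad(s\ge\tau),\qquad \int_0^\infty\varrho=\frac1\Omega .
\label{S:mix}
\end{equation}
For a stationary Ornstein--Uhlenbeck process it holds with $\varrho(t)=e^{-\Omega t}$, because conditioning multiplies the Hermite component of degree $k\ge1$ by $e^{-k\Omega t}$. For redrawn pilots it holds with $\varrho$ the indicator of $[0,1/\Omega)$.

\subsection{Locking under crosstalk}

We measure the distance from the locked state by the mean torque of the steady field,
\begin{equation}
\bm r=\frac1T\int_0^T\Pi_{\by(\tau)}\bn\,d\tau .
\end{equation}

\noindent\textbf{Lemma 1.} \emph{For every initial state,}
\begin{equation}
\sqrt{S_i}\;\E|\bm r|\le\frac2{KT}+\frac{KP_i}\Omega+\sqrt{\frac{2P_i}{\Omega T}} .
\end{equation}

\noindent\emph{Proof.} Write $\Pi_\tau=\Pi_{\by(\tau)}$. Integrating Eq.~\eqref{S:frame} gives
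\begin{equation}
\sqrt{S_i}\,\bm r=\frac{\by(T)-\by(0)}{KT}-\frac1T\int_0^T\Pi_\tau\bxi_\tau\,d\tau .
\label{S:balance}
\end{equation}
The first term has length at most $2/(KT)$. In the second, $\Pi_\tau$ is correlated with $\bxi_\tau$, and we separate them with a corrector, as in the perturbed test function method~\cite{kushner}. Let
\begin{equation}
\bm m_\tau=\E\Big[\int_0^T\bxi_s\,ds\Bigm|\mathcal F_\tau\Big],\qquad
\bm\psi_\tau=\bm m_\tau-\int_0^\tau\bxi_s\,ds=\int_\tau^T\E[\bxi_s\mid\mathcal F_\tau]\,ds,
\end{equation}
where $\bm m$ is a right-continuous martingale. Equation~\eqref{S:mix} gives $|\E\langle\bxi_s,\bxi_\tau\rangle|\le\varrho(|s-\tau|)P_i$, and hence
\begin{equation}
\E|\bm m_T|^2\le\frac{2TP_i}\Omega,\qquad \|\bm\psi_\tau\|_{L^2}\le\frac{\sqrt{P_i}}\Omega .
\end{equation}
The process $\Pi_\tau$ is adapted and absolutely continuous, with $\|\dot\Pi_\tau\|\le|\dot\by|\le K|\bg|$. Since $\bm\psi_0=\bm m_0$ and $\bm\psi_T=0$, the product rule for $\Pi_\tau\bm\psi_\tau$ yields
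\begin{equation}
\int_0^T\Pi_\tau\bxi_\tau\,d\tau=\Big(\Pi_0\bm m_0+\int_0^T\Pi_\tau\,d\bm m_\tau\Big)+\int_0^T\dot\Pi_\tau\bm\psi_\tau\,d\tau .
\end{equation}
The $\Pi_\tau$ are contractions, so by the martingale isometry the bracket has mean square at most $\E|\bm m_0|^2+\E|\bm m_T-\bm m_0|^2=\E|\bm m_T|^2$. By the Cauchy--Schwarz inequality the last integral has mean length at most $KTP_i/\Omega$. Dividing by $T$ and inserting in Eq.~\eqref{S:balance} proves the lemma. \hfill$\square$

\subsection{Reading the polarization}

A small mean torque could in principle come from cancellations along a wandering orbit. On the sphere it cannot, because the component of the torque along $\bn$ is never negative.

\medskip
\noindent\textbf{Lemma 2.} \emph{For every trajectory, $\|\rho-\bn\bn^\dagger\|\le\sqrt5\,|\bm r|$. For every positive semidefinite $\rho$, the output of Eq.~\eqref{eq:read}, set to zero if $\rho_{00}=0$, satisfies $|\hat\bo-\bo|\le3\|\rho-\bn\bn^\dagger\|$.}

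\medskip
\noindent\emph{Proof.} Write $\by=c\,\bn+\by_\perp$ with $c=\langle\bn,\by\rangle$, and let $[\,\cdot\,]$ denote the time average. Put $A=[1-c^2]=[|\by_\perp|^2]$ and $\bm w=[c\,\by_\perp]$. Then $\bm r=A\bn-\bm w$ and $\langle\bn,\bm w\rangle=0$, so $|\bm r|^2=A^2+|\bm w|^2$. Also
\begin{equation}
\rho-\bn\bn^\dagger=\big([\by_\perp\by_\perp^\dagger]-A\,\bn\bn^\dagger\big)+\bn\bm w^\dagger+\bm w\bn^\dagger .
\end{equation}
The first term is a difference of two positive semidefinite matrices of trace $A$, so its norm is at most $A$. The total is at most $A+2|\bm w|\le\sqrt5\,|\bm r|$.

For the second claim let $\epsilon=\|\rho-\bn\bn^\dagger\|$. Column $0$ of $\bn\bn^\dagger$ is $n_0^2(1,\bo)$, with $n_0^2\ge4/5$. Column $0$ of $\rho$, written $(\rho_{00},\bm\rho')$, is within $\epsilon$ of it. Hence $|\bm\rho'-\rho_{00}\bo|\le\sqrt{5/4}\,\epsilon$. If $\epsilon\le2/5$, then $\rho_{00}\ge2/5$ and $|\bm\rho'/\rho_{00}-\bo|\le3\epsilon$. Taking the real part and projecting on the ball do not increase this distance. If $\epsilon>2/5$, the error is at most the diameter of the ball, which is $1<3\epsilon$. \hfill$\square$

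\medskip
\noindent\emph{Proof of Theorem 1.} The two lemmas and $3\sqrt5<7$ give Eq.~\eqref{eq:main}. Replace $P_i$ by $P$ in it and take $K=\sqrt{2\Omega/(PT)}$. Each of the three terms then equals $\sqrt{2P/M}$, and $21\sqrt2<30$ gives Eq.~\eqref{eq:rate}. Finally, $|\bu_j|^2\le5/4$ gives $P_i\le5/4+\sigma^2$, and $G_{ij}=e^{-|\bk_j-\bq_i|^2/2}\ge e^{-2\beta}$ gives $\sqrt{S_i}\ge e^{-2\beta}$. \hfill$\square$

\medskip
Since $[1-c^2]\le|\bm r|$, the state itself stays near $\pm\bn$ for most of the read, and both signs have the same polarization. Lemma 1 does not require real $\bu_j$. For scalar values one may thus take $u_j=1+\ii v_j\in\mathbb C$, and on a noiseless line Eq.~\eqref{eq:lohe} is then Kuramoto's equation for a single phase,
\begin{equation}
\dot\phi=\bq\cdot\dot\bb+\frac Ki\sum_{j\le i}|u_j|\sin(\theta_j-\phi),\qquad \theta_j=\bk_j\cdot\bb+\arg u_j .
\end{equation}
In that case the lemma bounds the mean of $\sin^2(\phi-\bq\cdot\bb-\arctan o)$, and softmax attention is the tangent of a phase lag.

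\subsection{Position and depth}\label{sec:depth}

If token $j$ feels $O_j^\top\bb$, its phases are $(O_j\bk_j)\cdot\bb$ and $(O_j\bq_j)\cdot\bb$. Rotations preserve Eq.~\eqref{eq:bounds}, so Theorem 1 applies to the rotated vectors. On a line with loss $\kappa$ per token, replace the weights $1/i$ in Eqs.~\eqref{eq:line}, \eqref{eq:mean} and \eqref{eq:power} by $e^{-\kappa(i-j)}/\sum_{l\le i}e^{-\kappa(i-l)}$. The steady field then points along the softmax output with scores $\bq_i\cdot\bk_j-\kappa(i-j)$. The proof is unchanged, since the bounds on $P_i$ and $S_i$ used only that the weights are nonnegative and sum to one.

Now take a transformer with a fixed number of layers and heads. Assume that its tokenwise maps are Lipschitz, and that its queries, keys and values obey Eq.~\eqref{eq:bounds} for every state of the residual stream. Replace every head by Eqs.~\eqref{eq:line}--\eqref{eq:read}, with independent noises, $\sigma\le1$ and the coupling of Theorem 1 for $P=9/4$. The softmax weights satisfy $a_{ij}\le e^{2\beta}/i$, and, for the keys before padding,
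\begin{equation}
d\bo_i=\sum_{j\le i}a_{ij}\big[d\bv_j+(\bv_j-\bo_i)(\bk_j\cdot d\bq_i+\bq_i\cdot d\bk_j)\big].
\end{equation}
The set defined by Eq.~\eqref{eq:bounds} is convex, so finite changes obey
\begin{equation}
|\Delta\bo_i|\le\sqrt\beta\,|\Delta\bq_i|+\frac{e^{2\beta}}i\sum_{j\le i}\big(|\Delta\bv_j|+\sqrt\beta\,|\Delta\bk_j|\big).
\end{equation}
Let $E_l$ be the largest mean error over the positions after layer $l$, with $E_0=0$. Take expectations, and apply Theorem 1 conditionally on the earlier layers. This gives $E_{l+1}\le C'(E_l+M^{-1/2})$, where $C'$ depends on the network but not on $N$. The error of the last layer is therefore $O(M^{-1/2})$, uniformly in $N$.

\subsection{Other environments}\label{sec:other}

\noindent\emph{Proof of the Proposition.} Now $\bar\bg=i^{-1}\sum_jG(\bk_j-\bq)\bu_j$ and $\bn=\bar\bg/|\bar\bg|$. Equation~\eqref{S:balance} and the first part of Lemma 2 still hold, and $\bg$ and $\bxi$ are bounded. Let $\bxi^H_\tau=H^{-1}\int_\tau^{\tau+H}\bxi_s\,ds$. Shift the variable of integration by $s$, average over $s\in[0,H]$, and use $\|\Pi_{\tau+s}-\Pi_\tau\|=O(KH)$. The result is
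\begin{equation}
\frac1T\int_0^T\Pi_\tau\bxi_\tau\,d\tau=\frac1T\int_0^T\Pi_\tau\bxi^H_\tau\,d\tau+O(KH+H/T).
\end{equation}
By Birkhoff's theorem, $|\bar\bg|\limsup_{T\to\infty}|\bm r|\le\E|\bxi^H_0|+O(KH)$ almost surely. With $H=K^{-1/2}$ the right side tends to zero as $K\to0$, by the mean ergodic theorem. This proves the first claim.

(a) Given $\bx$, take two tokens with $\bq=\bk_1=-\bx/2$, $\bk_2=\bx/2$ and $\bv_1\ne\bv_2$. The limit is the projector on $\bu_1+G(\bx)\bu_2$, which determines $G(\bx)$. Invariance under rotations thus gives $G(\bx)=\phi(|\bx|^2)$. The function $\phi$ is continuous and real, with $|\phi|\le\phi(0)=1$. Independence of two pilots gives $\phi(s+t)=\phi(s)\phi(t)$, so $\phi(s)=e^{-\vartheta s/2}$ with $\vartheta\ge0$. For keys of equal length the weights are proportional to $e^{\vartheta\bq\cdot\bk_j}$.

(b) Here $G(\bx)=\prod_\nu\E\cos(x_\nu b_\nu)$, and each factor lies between $1-x_\nu^2/2$ and $1-x_\nu^2/2+m_4x_\nu^4/24$. Use $\ln(1-t)\ge-t-t^2$ for $0\le t\le1/2$, together with $\ln s\le s-1$ and $m_4\ge1$, and sum over $\nu$. \hfill$\square$

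\section{The receiver under bursts}\label{sec:bursts}

In this section $K$ is smaller than an absolute constant, and all implied constants are absolute. We write $s_j=\bq\cdot\bk_j\in[-\beta,\beta]$ and $Z=\sum_{j\le i}e^{s_j}$.

\subsection{Schedule}

Set
\begin{equation}
K^2=c_0\delta,\qquad \Delta=\frac{K^2}{8\ln(1/K)},\qquad R=\Big\lceil\frac{2\beta+\ln(N/K)+2}\Delta\Big\rceil,\qquad L=\ln\frac{NR}{K^2}.
\label{S:schedule}
\end{equation}
There are $R$ rounds, and round $r$ has the dial setting $\lambda=\lambda_r=-\beta+r\Delta$. Each round has $N$ slots of length $6L$. In slot $j$ we take $\dot\bb=\varsigma\bk_j$ and $\alpha=\varsigma\lambda$, where the sign $\varsigma$ runs through $-,+,+,-,-,+$ on six intervals of length $L$.

Measure $\tau$ from the start of the slot. Receivers with $i\ge j$ get the field $\bh_i=\sech(\pi t/2)\,\bu_j$ for $|t|\le L$, first with $t=\tau-2L$ and then with $t=\tau-4L$. At other times, and for $i<j$, the field is zero. There is no factor $1/i$ in this scheme.

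The frequency of the receiver is $\varsigma x$, with $x=s_j-\lambda$. Its accumulated phase $\varphi=x\int_0^\tau\varsigma$ vanishes at both ends of the slot, equals $xt$ during the first burst and equals $-xt$ during the second. So $\by=e^{-\ii\varphi}\bz$ agrees with $\bz$ at the ends of the slot, and during the two bursts it obeys
\begin{equation}
\dot\by=\Pi_{\by}\big(f(t)\,\hat\bu\big),\qquad f(t)=a\sech(\pi t/2)\,e^{\mp\ii xt},\qquad a=K|\bu_j|,\qquad \hat\bu=\bu_j/|\bu_j| .
\label{S:burst}
\end{equation}
Slots with $j>i$ leave the receiver unchanged. We first study the ideal slot, in which each of the two equations runs over all $t\in\mathbb R$, and restore the cutoff at the end.

\subsection{One slot in closed form}

\noindent\textbf{Lemma 3.} \emph{The ideal slot $j\le i$ acts on the whole sphere as the time-one flow of $\dot\by=\Pi_{\by}\bF_j$, for the constant field}
\begin{equation}
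\bF_j=\gamma_j\,e^{\ii\theta_j}\hat\bu,\qquad \gamma_j=4\arsinh(\sinh a\,\sech x),\qquad |\theta_j|\le K^2 .
\label{S:slot}
\end{equation}

\noindent\emph{Proof.} Lohe's equation acts by M\"obius maps~\cite{lms}, and we use its linear lift. For any complex $f(t)$, the solution of $\dot\by=\Pi_{\by}(f\hat\bu)$ is $\by=\bm U/s$, where $\dot{\bm U}=sf\hat\bu$ and $\dot s=\langle f\hat\bu,\bm U\rangle$. Only $s$ and $U_1=\hat\bu^\dagger\bm U$ change. Differentiation shows that they transform as $X\mapsto WXW^\dagger$, where
\begin{equation}
X=\begin{pmatrix}s&U_1\\ \bar U_1&s\end{pmatrix},\qquad \dot W=B(t)W,\qquad B=\frac12\begin{pmatrix}0&f\\ \bar f&0\end{pmatrix},
\end{equation}
and $W$ starts at the identity. Thus $W$ determines the map of the whole sphere.

For the first burst,
\begin{equation}
B(t)=\frac a2\sech\Big(\frac{\pi t}2\Big)\begin{pmatrix}0&e^{-\ii xt}\\ e^{\ii xt}&0\end{pmatrix}.
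\end{equation}
Let $W$ be the propagator from $-\infty$ to $\infty$, and allow complex $a$ in this formula. The Dyson series shows that $W$ is entire in $a$. Since $B(-t)^\top=B(t)$, we have $W^\top=W$. For imaginary $a=-\ii a'$ the matrix $W$ lies in $SU(2)$, and the formula of Rosen and Zener~\cite{rz} states that $|W_{12}|^2=\sin^2\!a'\,\sech^2\!x$. Hence
\begin{equation}
W_{12}^2=W_{12}W_{21}=-|W_{12}|^2=\sinh^2\!a\,\sech^2\!x
\end{equation}
on the imaginary axis. The two outer expressions are entire, so they agree for all $a$. The first term of the Dyson series of $W_{12}$ is $a\sech x$, which fixes the sign: $W_{12}=\sinh a\,\sech x$.

For real $a$ the matrix $W$ lies in $SU(1,1)$. With $\sinh\zeta=\sinh a\,\sech x$ it therefore has the form
\begin{equation}
W=\begin{pmatrix}e^{-\ii\theta}\cosh\zeta&\sinh\zeta\\ \sinh\zeta&e^{\ii\theta}\cosh\zeta\end{pmatrix}.
\end{equation}
The Dyson series also gives $|W_{11}-1|\le\cosh a-1$. Since $a^2\le5K^2/4$, it follows that $|\theta|\le K^2$ for small $K$. The second burst has $-x$ in place of $x$, so its propagator is the complex conjugate $\overline W$. The slot is
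\begin{equation}
\overline W\,W=\begin{pmatrix}\cosh2\zeta&e^{\ii\theta}\sinh2\zeta\\ e^{-\ii\theta}\sinh2\zeta&\cosh2\zeta\end{pmatrix},
\end{equation}
which is the time-one propagator for the constant $f=4\zeta e^{\ii\theta}$. \hfill$\square$

\medskip
The second burst is essential. A single burst also turns the receiver through an angle set by $\theta$, which need not be small compared with the exponentially weak pull of a distant station. In the pair this rotation cancels exactly.

\subsection{An invariant cap}

Let $\mathcal C$ and $\mathcal C'$ be the caps of angular radius $30^\circ$ and $60^\circ$ around $\be_0$. The angle between $\bu_j$ and $\be_0$ is at most $\arctan\frac12<27^\circ$. So for small $K$ the direction of every $\bF_j$ lies in $\mathcal C$, and so does $\bn$. A constant field moves a point along the shortest arc towards its own direction. Both caps are geodesically convex, so ideal slots preserve both.

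On $\mathcal C'$ we have $\langle\bF_j,\by\rangle\ge0$. Two solutions in any field $\bF$ satisfy
\begin{equation}
\frac d{dt}|\by-\by'|^2=-\langle\bF,\by+\by'\rangle\,|\by-\by'|^2 .
\label{S:contract}
\end{equation}
Hence ideal slots do not increase distances in $\mathcal C'$. The ideal trajectory starts at $\be_0$, so it stays in $\mathcal C$, where $\langle\bn,\bz\rangle\ge0$. We need nothing else about the early rounds.

\subsection{The fading rounds}

Put $\lambda_*=\ln(Z/K)$, so that $-\beta<\lambda_*\le\beta+\ln(N/K)$. Call a round late if $\lambda_r\ge\lambda_*$, and set $\epsilon_r=8KZe^{-\lambda_r}$. In a late round $\epsilon_r\le8K^2$, and $e^{s_j-\lambda_r}\le K$ for all $j\le i$. Therefore $\sech x=2e^{s_j-\lambda_r}[1+O(K^2)]$, and Lemma 3 gives
\begin{equation}
\bF_j=8Ke^{s_j-\lambda_r}\big[\bu_j+O(K^2)\big],\qquad \sum_{j\le i}\bF_j=\epsilon_r\big[(1,\bo)+O(K^2)\big],\qquad \sum_{j\le i}|\bF_j|\le2\epsilon_r .
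\end{equation}
These errors are relative, so they do not accumulate with $N$. During the round the state stays within $2\epsilon_r$ of its starting point $\bz$. The round thus ends at
\begin{equation}
\bz'=\bz+\Pi_{\bz}\sum_{j\le i}\bF_j+O(\epsilon_r^2)=\bz+\epsilon\,\Pi_{\bz}\bn+O(K^2\epsilon_r),\qquad \epsilon=\epsilon_r\sqrt{1+|\bo|^2}\in[\epsilon_r,1].
\end{equation}
Let $D=|\bz-\bn|$ and $c=\langle\bn,\bz\rangle\ge0$. Then $1-c^2=(1+c)D^2/2\ge D^2/2$, and
\begin{equation}
|\bz+\epsilon\,\Pi_{\bz}\bn-\bn|^2=D^2-(2\epsilon-\epsilon^2)(1-c^2)\le(1-\epsilon_r/2)D^2 .
\end{equation}
So the new distance obeys $D'\le(1-\epsilon_r/4)D+C_1K^2\epsilon_r$, with $C_1$ absolute. Iterating over the late rounds,
\begin{equation}
D_{\rm final}\le2\exp\Big(-\frac14\sum_{\rm late}\epsilon_r\Big)+4C_1K^2 .
\end{equation}
By the choice of $R$, the interval $[\lambda_*,\lambda_*+2]$ contains at least $1/\Delta$ dial settings. Each of them has $\epsilon_r\ge8e^{-2}K^2\ge K^2$. The sum is thus at least $K^2/\Delta=8\ln(1/K)$, and $D_{\rm final}=O(K^2)$. The value of $\lambda_*$ differs from receiver to receiver, but the one schedule covers them all.

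\subsection{Cutoff and disturbances}

\noindent\emph{Proof of Theorem 2.} Each of the four tails $|t|>L$ of an ideal slot moves a point by $O(e^{-L})$. By Eq.~\eqref{S:contract}, the flow over any part of a slot stretches distances by at most $e^{4a}\le2$. A disturbance of size $K^2/T$ adds $O(LK^2/T)$, by Gronwall's inequality. Since $T=6LNR$ and $e^{-L}=K^2/(NR)$, the true slot and the ideal slot, started at the same point, end within $O(K^2/(NR))$ of each other.

As long as the true trajectory is within distance $1/2$ of the ideal one, it lies in $\mathcal C'$, where ideal slots do not increase distances. By induction the errors of the $NR$ slots at most add up. Their sum is $O(K^2)$, which is below $1/2$ for small $K$. Hence $|\bz(T)-\bn|=O(K^2)$.

Lemma 2, applied to $\rho=\bz(T)\bz(T)^\dagger$, now gives $|\hat\bo-\bo|=O(K^2)$, which is at most $\delta$ when $c_0$ is small enough. Finally, Eq.~\eqref{S:schedule} gives $R=O((\beta+\ell)\ell/\delta)$, $L=O(\ell)$ and $|x|=O(\beta+\ell)$. This proves Eq.~\eqref{eq:time} and the bound on the frequencies. \hfill$\square$

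\section{A bound for every broadcast device}\label{sec:lower}

We hide independent bits in the context so that each can be recovered by one query. Reductions of this kind are standard, and they give memory bounds for the key--value cache~\cite{haris}. The family below is chosen so that the oscillators attain the bound in both $N$ and $\delta$.

\subsection{The family}

Let $m=\lfloor(24\delta)^{-2}\rfloor\ge1$ and $\beta_0=2\ln(3N/2)$. Choose unit vectors $\bm c_1,\dots,\bm c_{N/2}$ in dimension $d_0=\lceil16\ln N\rceil$ with $\bm c_\mu\cdot\bm c_{\mu'}\le1/2$ for $\mu\ne\mu'$. Random sign vectors have this property with positive probability, since by Hoeffding's inequality each pair fails with probability at most $e^{-d_0/8}\le N^{-2}$.

A context is given by sign vectors $\bm\omega_\mu\in\{\pm1\}^m$. It has two tokens for each $\mu$, and the receiver at its end asks one of the queries $\bq_{\mu\nu}$:
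\begin{equation}
\bk_{\mu\pm}=\big(\sqrt{\beta_0}\,\bm c_\mu,\ \pm\bm\omega_\mu/\sqrt m\big),\qquad v_{\mu\pm}=\pm\tfrac12,\qquad \bq_{\mu\nu}=\big(\sqrt{\beta_0}\,\bm c_\mu,\ \be_\nu\big).
\end{equation}
Here $\be_1,\dots,\be_m$ is the standard basis of $\mathbb R^m$. All keys and queries have squared length $\beta=\beta_0+1$. The softmax output for $\bq_{\mu\nu}$ is
\begin{equation}
o=\frac12\tanh\Big(\frac1{\sqrt m}\Big)\frac{\sum_{\mu'}w_{\mu'}\,\omega_{\mu'\nu}}{\sum_{\mu'}w_{\mu'}},\qquad w_{\mu'}=e^{\beta_0(\bm c_\mu\cdot\bm c_{\mu'}-1)} .
\end{equation}
We have $w_\mu=1$, and every other weight is at most $2/(3N)$, so the others sum to at most $1/3$. Therefore
\begin{equation}
\omega_{\mu\nu}\,o\ge\frac14\tanh\frac1{\sqrt m}\ge\frac1{6\sqrt m}\ge4\delta .
\label{S:margin}
\end{equation}

\subsection{Counting bits}

\noindent\emph{Proof of Theorem 3.} (a) Draw the $Nm/2$ signs independently and uniformly. Let $Y$ be the received signal and $\Xi$ the shared randomness, which is independent of the signs. The number of bits delivered is the mutual information $I(\bm\omega;Y\mid\Xi)$. By Eq.~\eqref{S:margin} and Markov's inequality, the sign of the output for $\bq_{\mu\nu}$ equals $\omega_{\mu\nu}$ with probability at least $3/4$. The signal $Y$ does not depend on the query. Fano's inequality~\cite{cover} then gives $H(\omega_{\mu\nu}\mid Y,\Xi)\le H_2(1/4)<5/6$ for every pair $\mu,\nu$, where $H_2$ is the binary entropy. By subadditivity of the entropy,
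\begin{equation}
I(\bm\omega;Y\mid\Xi)\ge\frac{Nm}{12}\ge\frac{c_1N}{\delta^2},\qquad c_1=24^{-3}.
\end{equation}

(b) Each tick uses two complex Gaussian channels, each with noise power $\sigma^2/2$, under a total mean signal power $\sigma^2$. By Shannon's formula~\cite{cover} the line carries at most $2\log_2(1+1)=2$ bits per tick. Part (a) then requires $c_1N/(2\delta^2)$ ticks.

It remains to run the oscillators, with redrawn pilots, on this line. Keys with different $\mu$ have $e^{-|\bk-\bk'|^2/2}\le e^{-\beta_0/2}=2/(3N)$. By Eq.~\eqref{eq:power} the signal power is at most
\begin{equation}
\frac5{4N^2}\Big(2N+N^2\,\frac2{3N}\Big)=\frac{10}{3N}\le\sigma^2 .
\end{equation}
So the stations respect the power limit, and $P_N\le8/N$. The two tokens $\mu\pm$ alone give
\begin{equation}
\sqrt{S_N}\ge\frac1N\sum_\pm e^{-1\pm1/\sqrt m}\ge\frac2{eN},
\end{equation}
so that $S_N\ge1/(2N^2)$. With $P=8/N$, Eq.~\eqref{eq:rate} bounds the mean error by $120\sqrt{N/M}$ for every context and query of the family. Thus $M=\lceil120^2N/\delta^2\rceil$ ticks are enough. \hfill$\square$

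\end{document}
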